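# The Sample Complexity of Polynomial-Time Policy Testing in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy testing asks whether the value of a given policy in a discounted Markov decision process (MDP) lies above or below a threshold. With a generative model, every test with error probability $\delta$ needs about $T^\star\log(1/\delta)$ samples, where $T^\star$ is defined by a non-convex program. We determine what replaces $T^\star$ when the test must run in polynomial time, for tabular MDPs in which rewards may depend on the next state and some transitions may be known to be impossible. The answer is $T^\star+H/\Delta$, where $H$ is the effective horizon and $\Delta$ is the normalized distance to the threshold. An efficient adaptive algorithm attains $(1+\varepsilon)T^\star+O(H/(\varepsilon^2\Delta))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither exponent in $H/\Delta$ can be lowered, even if the bound is multiplied by an arbitrary function of $T^\star$. In particular, there are instances with $T^\star\le35$ on which efficient tests need almost $1/\Delta$ times more samples than an inefficient one.

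## 1 INTRODUCTION

Fixed-confidence pure exploration has a standard design principle. A change of measure gives an instance-specific lower bound $T^\star\log(1/\delta)$, and an algorithm matches it by repeatedly solving the program that defines $T^\star$ (Garivier and Kaufmann, 2016). In MDPs this program is non-convex, so algorithms usually solve a relaxation and use extra samples (Al Marjani and Proutiere, 2021). A basic question is whether those extra samples can be avoided.

Ariu, Wang, Proutiere and Abe (2026) proposed *policy testing* as the simplest task on which to study this question. They match the lower bound for every full-support static allocation as $\delta\to0$. Their method treats the confusing kernel as a policy in a *reversed MDP*. This gives a tractable subproblem once each state–action pair has been assigned its own KL budget. The budgets are found by searching a grid with one dimension per pair, which takes exponential time.

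We determine how many samples are needed without such a search. Let $H=1/(1-\gamma)$, and let $\Delta$ be the distance from the normalized value to the threshold. For polynomial-time tests, the best general coefficient of $\log(1/\delta)$ is
$$
T^\star+\frac H\Delta .
$$
The second summand is the familiar range term of a Bernstein inequality. On our hard instances it is statistically unnecessary, yet efficient algorithms must pay it.

The lower bound comes from reading the reversed MDP as a circuit. The confusing kernel selects a successor, so it acts as an OR gate. The tested policy averages over actions, so it acts as an AND gate. Deciding where to spend the KL budget then amounts to finding a sparse input that a monotone circuit accepts.

**Contributions.** (i) We prove a statistical–computational gap for testing one fixed policy in a tabular MDP (Theorem 1). It holds at every fixed discount factor, against adaptive algorithms, and on instances with bounded $T^\star$. It requires either a known set of permitted transitions or rewards that depend on the next state. (ii) The same gap holds with state–action rewards and unrestricted kernels when the policy has memory, and for testing an unknown policy in a known MDP (Proposition 1). (iii) We give a matching polynomial-time algorithm for stationary policies in all tabular MDPs (Theorem 2).

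## 2 RELATED WORK

The closest work is that of Ariu et al. (2026), who consider state–action rewards and unrestricted kernels. Sethi et al. (2026) give asymptotically optimal tests for Markov chains. They also propose a cheaper surrogate statistic and leave its statistical cost open. Kone and Jamieson (2026) obtain asymptotically optimal policy identification by posterior sampling. These optimality results fix the instance and let $\delta\to0$. We ask for guarantees that take effect when $\log(1/\delta)$ is polynomial in the problem size. Knowledge of the transition graph is a common assumption in statistical model checking (Meggendorfer et al., 2024).

Hardness is known for related optimization problems, including non-rectangular robust policy evaluation (Wiesemann et al., 2013) and the regret lower bound (Boone and Maillard, 2025). Such results do not by themselves limit a learner, which need not solve those problems. Kane et al. (2022) prove a gap for learners under linear function approximation, with exponentially many states. Our learners may use time polynomial in the size of the full transition table.

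Finding sparse inputs accepted by a monotone formula or circuit has been studied by Dinur and Safra (2004), Marx (2013), Charikar et al. (2016) and Guruswami et al. (2026), among others. Umans (1999) used dispersers to create gaps for a related problem. We need a gap that survives when AND is replaced by an average, and we prove one directly. Its ingredients are polynomial fingerprints (Karp and Rabin, 1987), the leftover hash argument (Impagliazzo et al., 1989), and the merging and filtering of lists along a tree, as in group testing (Ngo et al., 2011).

Our upper bound combines Neyman allocation with the total-variance argument of Azar et al. (2013). Variance terms of the same kind appear in instance-dependent policy evaluation (Pananjady and Wainwright, 2021).

## 3 PRELIMINARIES

### 3.1 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite, and put $\mathcal X=\mathcal S\times\mathcal A$. A *testing problem* $I$ consists of these sets and the following known rational data:

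- a set $E\subseteq\mathcal X\times\mathcal S$ of permitted transitions;
- a reward $r:\mathcal X\times\mathcal S\to[0,1]$;
- a stationary policy $\pi$ and an initial distribution $\rho$;
- a discount factor $\gamma\in(0,1)$ and a threshold $R\in[0,1]$.

We write $|I|$ for its bit length. The unknown kernel $p=(p_x)_{x\in\mathcal X}$ belongs to the set $\mathcal P$ of kernels supported in $E$. For $q\in\mathcal P$, define
$$
V_q(s)=(1-\gamma)\,\mathbb E^\pi_q\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1})\,\Big|\,s_0=s\Big],
\qquad
u_q(x,s')=(1-\gamma)r(x,s')+\gamma V_q(s').
$$
Both lie in $[0,1]$, and $V_q(s)$ is the mean of $u_q$ over one step from $s$. We set $V_q(\rho)=\sum_s\rho_sV_q(s)$.

Two subclasses appear in the lower bound.

- **Class G (known graph).** The set $E$ is arbitrary, and rewards depend only on the current state.
- **Class T (transition rewards).** All transitions are permitted, and $r$ is arbitrary.

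### 3.2 Policy Testing

Let $\Delta=\Delta(p)=|V_p(\rho)-R|$, and assume $\Delta>0$. In each round, an algorithm chooses $x\in\mathcal X$ and observes a draw from $p_x$. After $\tau$ rounds it stops and reports a sign. It is *$\delta$-probably correct* ($\delta$-PC) if, for every such $p$, it stops almost surely and reports the sign of $V_p(\rho)-R$ with probability at least $1-\delta$.

Let $\mathrm{Alt}(p)$ be the set of $q\in\mathcal P$ whose value is strictly on the other side of $R$. Write $\mathrm{KL}_x(p,q)=\mathrm{KL}(p_x\|q_x)$, with $0\cdot\infty=0$. For a distribution $\omega$ on $\mathcal X$, define
$$
T^\star_\omega(p)^{-1}=\inf_{q\in\mathrm{Alt}(p)}\sum_x\omega_x\mathrm{KL}_x(p,q),
\qquad
T^\star(p)=\inf_\omega T^\star_\omega(p).
$$
The change-of-measure argument of Garivier and Kaufmann (2016) shows that every $\delta$-PC algorithm satisfies $\mathbb E_p[\tau]\ge T^\star(p)\log(1/(2.4\delta))$.

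### 3.3 Efficient Algorithms

An algorithm receives $I$ and a rational $\delta$, and may be randomized. It is *efficient* if its first $t$ rounds take time polynomial in $t$ and the input length.

**Definition 1.** An algorithm has *rate* $\mathcal R$ on a class of problems if there are a polynomial $P$ and a constant $\zeta\in[0,1)$ such that, for every problem in the class, every $p$ with $\Delta>0$, and every $\delta$,
$$
\mathbb E_p[\tau]\le\mathcal R(I,p)\log(1/\delta)+P(|I|,H,1/\Delta)\,\big(1+\log(1/\delta)\big)^{\zeta}. \tag{1}
$$

Some bound on the remainder is needed for efficiency to be meaningful. Without one, an algorithm could spread an exponential computation over exponentially many rounds at no cost in the limit $\delta\to0$. Definition 1 allows any polynomial burn-in.

## 4 LOWER BOUND

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $F:[0,\infty)\to[0,\infty)$ be any nondecreasing function.*

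1. *Fix a rational $\gamma\in(0,1)$ and $b<1$. No efficient $\delta$-PC algorithm has rate $F(T^\star)\Delta^{-b}$ on the problems of class G with discount $\gamma$. The same holds for class T.*
2. *Fix $a<1$ and any $b$. No efficient $\delta$-PC algorithm has rate $F(T^\star)H^a\Delta^{-b}$ on class G.*
3. *Suppose further that, for some $\mu>0$, SAT on inputs of length $m$ has no bounded-error algorithm running in time $O(2^{m^\mu})$. Then part 1 holds for the rate $F(T^\star)/(\Delta\log^C(2/\Delta))$, where $C$ depends only on $\gamma$ and $\mu$.*

*In each case, the bound (1) already fails on deterministic kernels with $T^\star_\omega\le35$, for an explicit full-support allocation $\omega$ that depends only on $I$.*

The proof is in Appendix C. The obstruction is purely computational. Indeed, consider the test that samples according to $\omega$ and stops once
$$
\inf_{q\in\mathrm{Alt}(\hat p_t)}\sum_xN_x(t)\,\mathrm{KL}_x(\hat p_t,q)\ \ge\ \beta(t,\delta):=\log(1/\delta)+|\mathcal X||\mathcal S|\log(1+t). \tag{2}
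$$
Here $N_x(t)$ are the sample counts and $\hat p_t$ is the empirical kernel. This is the likelihood-ratio rule underlying the algorithm of Ariu et al. (2026). Its error probability is at most $\delta$ on every kernel, by (8) below. On the kernels of Theorem 1 we have $\hat p_t=p$ once every pair has been sampled. The test therefore satisfies (1) on them with $\mathcal R=35$.

**Proposition 1.** *All three parts of Theorem 1 also hold in each of the following settings, with $T^\star$ defined by the same formula.*

1. *Rewards have the form $r(s,a)$ and all kernels are permitted, but the tested policy remembers the previous state–action pair and one additional bit.*
2. *The MDP is known and the stationary policy is unknown. A sample is an action drawn by that policy at a chosen state.*

## 5 CIRCUITS AS MDPS

### 5.1 Monotone Circuits with Averaging Gates

A monotone circuit is an acyclic network of AND and OR gates of arbitrary fan-in. Given the set of inputs that are *on*, assign each node a *defect* in $[0,1]$ as follows.

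- An input has defect $0$ if it is on and $1$ otherwise.
- An OR gate has the minimum defect of its children, or $1$ if it has no children.
- An AND gate has the mean defect of its children.

A node evaluates to true exactly when its defect is zero. Inputs have depth zero.

**Lemma 1.** *Let $n\ge2$ and $Q\ge2n$ be powers of two, and let $\mathbb B=\mathbb F_2^{\log_2Q}$. Let $\psi$ be a CNF formula with $n$ variables and between $1$ and $n$ clauses. In time polynomial in $Q$, one can construct a set $\Lambda$ and a monotone circuit with inputs*
$$
y_{i,e}\quad(i\le n,\ e\in\{0,1\}),\qquad z_{\lambda,\ell}\quad(\lambda\in\Lambda,\ \ell\in\mathbb B).
$$
*Its depth is at most $6\log_2n+5$, its AND gates have at most four distinct fan-ins, and the following hold.*

*(a) If $\alpha$ satisfies $\psi$, then the output is true on the inputs $\{y_{i,\alpha_i}\}_{i\le n}$ together with some set of $z$-inputs that contains at most $n$ inputs for each $\lambda$.*

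*(b) If at most a fraction $1/8$ of the $z$-inputs are on and the output has defect less than $1/(2n^5)$, then $\psi$ has a satisfying assignment $\alpha$ with every $y_{i,\alpha_i}$ on.*

*Proof sketch.* The circuit assembles an assignment along a binary tree and refers to partial assignments by short fingerprints. At each node it discards the candidates whose hash values are not listed by the $z$-inputs. If few of these inputs are on, only $O(Q)$ candidates survive. Most fingerprint functions then separate all the candidates, so a fingerprint at the root names one assignment against which every clause is checked. The proof is in Appendix A. ∎

### 5.2 The Hard Instances

We build one testing problem for each input length $m$. The SAT instance $w\in\{0,1\}^m$ affects only the unknown kernel.

Let $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{n_0}$ be a polynomial-time code with $n_0=\mathrm{poly}(m)$ and relative distance at least $1/4$. A Reed–Solomon code concatenated with the Hadamard code suffices. By the Cook–Levin construction, we can compute a CNF formula $\psi$ such that the length-$n_0$ prefixes of its satisfying assignments are exactly
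$$
\{\mathrm{Enc}(w):w\in\mathrm{SAT}\cap\{0,1\}^m\}.
$$
Add unused variables so that the number $n=\mathrm{poly}(m)$ of variables is a power of two, at least $m$, and at least the number of clauses.

Choose a power of two $Q$ such that $\kappa:=n/Q\le\min\{1/2,1-\gamma\}$, and apply Lemma 1. Make $Q$ copies of the gates, indexed by $c\in\mathbb B$. The copies share their inputs, but copy $c$ reads $z_{\lambda,\ell+c}$ in place of $z_{\lambda,\ell}$.

The states are the inputs, the gates of all copies, and three further states $o,\top,\bot$. The initial state is $o$. The number of actions is the least common multiple of the AND fan-ins, and $\pi$ is uniform. At an AND gate, the actions are divided evenly among the children. The table defines a graph $E_0$, state rewards, and a deterministic kernel $p^w$.

| State | Successors in $E_0$, for each action | Successor under $p^w$ | Reward |
|---|---|---|---|
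| $o$ | $o$ and the $Q$ outputs | $o$ | $\theta$ |
| $\top$ | $\top$ | $\top$ | $0$ |
| $\bot$ | $\bot$ | $\bot$ | $1$ |
| AND gate | the child assigned to the action | that child | $0$ |
| OR gate | its children and $\bot$ | $\bot$ | $0$ |
| $z_{\lambda,\ell}$ | $\top,\bot$ | $\bot$ | $0$ |
| $y_{i,e}$ | $\top,\bot$ | $\bot$ if $i\le n_0$ and $e\ne\mathrm{Enc}(w)_i$; otherwise $\top$ | $0$ |

For class G, take $E=E_0$ and put $\phi=1$. For class T, permit all transitions, give reward $1$ to those outside $E_0$, and put $\phi=1-\gamma$. Finally, set
$$
D=6\log_2n+6,\qquad \theta=\frac{\phi\,\gamma^D}{4n^5},\qquad \Delta=\frac{\gamma\theta\kappa H}{8},\qquad R=\theta-\Delta. \tag{3}
$$
Since $V_{p^w}(o)=\theta$, every $p^w$ has answer $+$ and gap $\Delta$. What depends on $w$ is the cost of certifying this answer.

Let $\omega$ be the equal mixture of three uniform distributions: on the pairs at $z$-inputs, on the pairs at the inputs $y_{i,e}$ with $i\le n_0$, and on all pairs.

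**Lemma 2.** *If $w\notin\mathrm{SAT}$, then $T^\star_\omega(p^w)\le35$.*

**Lemma 3.** *If $w\in\mathrm{SAT}$, then there are kernels $q^c\in\mathrm{Alt}(p^w)$, $c\in\mathbb B$, supported in $E_0$, such that for every pair $x$,*
$$
\frac1Q\sum_c\mathrm{KL}_x(p^w,q^c)\le\bar\kappa:=2\kappa\lceil\log_2(2D/\theta)\rceil .
$$

Both lemmas are proved in Appendix B. By Lemma 3, no valid test can stop much before $\log(1/\delta)/\bar\kappa$ rounds when $w$ is satisfiable. By Lemma 2, a test that adapts to $T^\star$ stops much earlier when $w$ is unsatisfiable. Its stopping time would therefore decide SAT.

## 6 OPTIMAL ALGORITHM

We now return to arbitrary testing problems.

### 6.1 A Linearized Design

For a kernel $p$, define
$$
d_x=\sum_{t\ge0}\gamma^t\,\mathbb P_p[(s_t,a_t)=x],\qquad
\sigma_x^2=\mathrm{Var}_{s'\sim p_x}\,u_p(x,s'),\qquad
\Sigma=\sum_xd_x\sigma_x ,
$$
where $s_0\sim\rho$. Note that $\sum_xd_x=H$. For $\varepsilon\in(0,1/10]$, let
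$$
\nu_x(p)=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{2d_x\sigma_x\Sigma}{\Delta^2}+\frac{10\,d_x}{\varepsilon^2\Delta}. \tag{4}
$$
The first term is the Neyman allocation for the linearized value. The second follows the occupancy of $\pi$ and controls the nonlinear effects.

**Proposition 2.** *Every $q\in\mathrm{Alt}(p)$ satisfies $\sum_x\nu_x(p)\,\mathrm{KL}_x(p,q)>1$. Moreover,*
$$
\sum_x\nu_x(p)\le(1+40\varepsilon)\,T^\star(p)+\frac{110H}{\varepsilon^2\Delta}.
$$

The proof is in Appendix D.

**Algorithm 1: Policy Testing with a Linearized Design.** Sample every pair once. Then repeat the following, where $t$ is the number of samples drawn so far.

1. If $\lceil1/\varepsilon\rceil$ divides $t$, or if $\Delta(\hat p_t)=0$, sample a least-sampled pair and skip steps 2 and 3.
2. Compute integers $M_x$ with $\beta(t,\delta)\nu_x(\hat p_t)\le M_x\le\beta(t,\delta)\nu_x(\hat p_t)+2$.
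3. If some $x$ has $N_x(t)<M_x$, sample it. Otherwise stop and report the sign of $V_{\hat p_t}(\rho)-R$.

### 6.2 Optimality

**Theorem 2.** *There is a universal constant $C$ such that, for every rational $\varepsilon\in(0,1/10]$, Algorithm 1 is efficient and $\delta$-PC, and*
$$
\mathbb E_p[\tau]\le\Big((1+C\varepsilon)\,T^\star(p)+\frac{CH}{\varepsilon^2\Delta}\Big)\log\frac1\delta+\mathrm{poly}(|\mathcal X|,H,1/\Delta,1/\varepsilon).
$$

The proof is in Appendix E. The two theorems together identify the attainable exponents.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An efficient $\delta$-PC algorithm with rate $F(T^\star)H^a\Delta^{-b}$ on all testing problems, for some nondecreasing $F$, exists if and only if $a\ge1$ and $b\ge1$.*

*Proof.* Sufficiency follows from Theorem 2, since $H\ge1$ and $\Delta\le1$. Part 1 of Theorem 1 gives $b\ge1$, and part 2 gives $a\ge1$. ∎

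## 7 LIMITATIONS AND DISCUSSION

When $T^\star$ is much larger than $H/\Delta$, the closed-form design (4) is nearly instance-optimal. When $T^\star$ is much smaller, no efficient method can guarantee a polynomial improvement on it.

The lower bound does not cover the combination of a stationary policy, rewards $r(s,a)$ and unrestricted kernels, which is the exact setting of Ariu et al. (2026). In that setting a confusing kernel could jump from any gate directly to $\top$. Theorem 2 does apply there, but we do not claim that its additive term is optimal. Theorem 1 and Proposition 1 show that relaxing any one of these three conditions creates a gap of almost $1/\Delta$.

Our hard instances use a randomized policy with polynomially many actions. We leave open the case of deterministic policies, and the necessity of the factor $H$ within class T. We have not optimized the remainder in Theorem 2.

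# Supplementary Materials

## A Construction of the Circuit – Proof of Lemma 1

### A.1 Fingerprints and Gates

Let $\mathbb F$ be the field with $128nQ^4$ elements, which has characteristic two. For a *key* $k\in\mathbb F$, the *fingerprint* of $\alpha\in\mathbb F_2^n$ is
$$
h_k(\alpha)=\sum_{i=1}^n\alpha_ik^{i-1}.
$$
This map is $\mathbb F_2$-linear, and two distinct vectors have equal fingerprints for fewer than $n$ keys.

Fix a surjective $\mathbb F_2$-linear map $\mathrm{pr}:\mathbb F\to\mathbb B$. Let $\Lambda$ be the family of linear maps $\alpha\mapsto\mathrm{pr}(k'h_k(\alpha))$, indexed by $(k,k')\in\mathbb F^2$ and counted with multiplicity. For $\alpha\ne\alpha'$ and uniform $\lambda\in\Lambda$,
$$
\mathbb P_\lambda[\lambda(\alpha)=\lambda(\alpha')]\le\frac1Q+\frac n{|\mathbb F|}\le\frac3{2Q}. \tag{5}
$$
Fix a nonzero $\ell_0\in\mathbb B$. Let $\Lambda^+$ consist of $\Lambda$ and the $n$ coordinate maps $\chi_i(\alpha)=\alpha_i\ell_0$.

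Take the complete binary tree with leaves $1,\dots,n$, and write $\mathbf 1_i$ for the $i$th unit vector. In the following definitions $k,f\in\mathbb F$, $\lambda\in\Lambda^+$ and $\ell\in\mathbb B$. For a leaf $i$, let
$$
\mathsf{Keep}_i(k,f,\lambda,\ell)=\bigvee\{\,y_{i,e}:\ h_k(e\mathbf 1_i)=f,\ \lambda(e\mathbf 1_i)=\ell\,\}.
$$
For an internal node $v$ with children $v_0,v_1$, let
$$
\begin{aligned}
\mathsf{Join}_v(k,f,\lambda,\ell)&=\bigvee_{f'\in\mathbb F,\ \ell'\in\mathbb B}\big[\mathsf{Keep}_{v_0}(k,f',\lambda,\ell')\wedge\mathsf{Keep}_{v_1}(k,f+f',\lambda,\ell+\ell')\big],\\
\mathsf{Filter}_v(k,f)&=\bigwedge_{\lambda'\in\Lambda}\ \bigvee_{\ell'\in\mathbb B}\big[\mathsf{Join}_v(k,f,\lambda',\ell')\wedge z_{\lambda',\ell'}\big],\\
\mathsf{Keep}_v(k,f,\lambda,\ell)&=\mathsf{Join}_v(k,f,\lambda,\ell)\wedge\mathsf{Filter}_v(k,f).
\end{aligned}
$$
Write $(i,e)$ for the literal "$\alpha_i=e$". The output is
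$$
\bigwedge_{k\in\mathbb F}\ \bigvee_{f\in\mathbb F}\ \bigwedge_{\text{clauses }\Gamma}\ \bigvee_{(i,e)\in\Gamma}\mathsf{Keep}_{\rm root}(k,f,\chi_i,e\ell_0).
$$
The size is polynomial in $Q$. The leaves contribute one to the depth, each further level contributes six, and the output contributes four. The AND fan-ins are $2$, $|\mathbb F|$, $|\Lambda|$ and the number of clauses.

### A.2 Proof of (a)

Let $\alpha^v$ equal $\alpha$ on the leaves below $v$ and zero elsewhere. Switch on $z_{\lambda,\lambda(\alpha^v)}$ for every $\lambda\in\Lambda$ and each of the $n-1$ internal nodes $v$.

Since $\alpha^v=\alpha^{v_0}+\alpha^{v_1}$, linearity and induction show that $\mathsf{Keep}_v(k,h_k(\alpha^v),\lambda,\lambda(\alpha^v))$ is true for all $v$, $k$ and $\lambda\in\Lambda^+$. At the output, take $f=h_k(\alpha)$ for each $k$, and a satisfied literal in each clause.

### A.3 Proof of (b)

**Few vectors pass the filter.** Let $\mathcal L_0$ be the set of $\alpha\in\mathbb F_2^n$ such that $z_{\lambda,\lambda(\alpha)}$ is on for at least half of the $\lambda\in\Lambda$. Suppose it is nonempty, and let $g(\lambda,\ell)$ be the fraction of its elements with $\lambda(\alpha)=\ell$. By Cauchy–Schwarz and (5),
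$$
\frac14\le\Big(\mathbb E_\lambda\sum_\ell g(\lambda,\ell)\,\mathbb 1\{z_{\lambda,\ell}\text{ is on}\}\Big)^2
\le\frac Q8\;\mathbb E_\lambda\sum_\ell g(\lambda,\ell)^2
\le\frac Q8\Big(\frac1{|\mathcal L_0|}+\frac3{2Q}\Big).
$$
Hence $|\mathcal L_0|\le2Q$.

Put $\mathcal L=\mathcal L_0\cup\{0,\mathbf 1_1,\dots,\mathbf 1_n\}$ and $\mathcal C=\mathcal L+\mathcal L$. Then $\mathcal L\subseteq\mathcal C$ and $|\mathcal C|\le9Q^2$. Call a key *good* if $h_k$ is injective on $\mathcal C$. The number of other keys is less than $81nQ^4/2$, so more than half of the keys are good.

**Small defects identify vectors.** Call $\alpha$ *legal for $v$* if it vanishes outside the leaves below $v$, and $y_{i,\alpha_i}$ is on for each of those leaves. Fix a good key $k$.

*Claim.* If $v$ has height $j$ and $\mathsf{Keep}_v(k,f,\lambda,\ell)$ has defect less than $16^{-j}$, then some $\alpha\in\mathcal L$ is legal for $v$ and satisfies $h_k(\alpha)=f$ and $\lambda(\alpha)=\ell$.

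At a leaf, a defect below $1$ means that one of the listed inputs is on, which proves the claim. Let $j\ge1$ and $t=16^{-(j-1)}$. If the mean of two defects is below $t/2$, both are below $t$. The induction hypothesis and linearity therefore give the following, for all $\lambda'\in\Lambda^+$ and $\ell'\in\mathbb B$.

> $(*)$ If $\mathsf{Join}_v(k,f,\lambda',\ell')$ has defect below $t/2$, then some $\alpha\in\mathcal C$ is legal for $v$ and satisfies $h_k(\alpha)=f$ and $\lambda'(\alpha)=\ell'$.

Now suppose $\mathsf{Keep}_v(k,f,\lambda,\ell)$ has defect below $t/16$. Both of its children have defect below $t/8$. Applying $(*)$ to the first child gives a legal $\alpha\in\mathcal C$ with the required values. It remains to show that $\alpha\in\mathcal L$.

Apply Markov's inequality to $\mathsf{Filter}_v(k,f)$. For more than half of the $\lambda'\in\Lambda$, there is an $\ell'$ such that $\mathsf{Join}_v(k,f,\lambda',\ell')\wedge z_{\lambda',\ell'}$ has defect below $t/4$. For each such $\lambda'$, the input $z_{\lambda',\ell'}$ is on, and $(*)$ gives $\alpha'\in\mathcal C$ with $h_k(\alpha')=f$ and $\lambda'(\alpha')=\ell'$. Since $k$ is good, $\alpha'=\alpha$. Thus $\alpha\in\mathcal L_0$, and the claim follows.

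**The output.** Suppose the output has defect below $1/(2n^5)$. For more than half of the keys, the corresponding child has defect below $n^{-5}$. At least one such key $k$ is good. For this $k$ and some $f$, the mean defect of the clause gates is below $n^{-5}$. There are at most $n$ clauses, so each clause gate has defect below $n^{-4}=16^{-\log_2n}$.

By the claim, each clause is satisfied by some vector in $\mathcal L$ that is legal for the root and has fingerprint $f$. These vectors coincide because $k$ is good. Their common value is the required assignment. ∎

## B Information in the Hard Instances – Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Fix $q\in\mathrm{Alt}(p^w)$, so that $V_q(o)<R<\theta$. In both classes $V_q(\bot)\ge\phi$, and every permitted transition outside $E_0$ has $u_q\ge\phi$.

Declare an input $s$ to be on if $|\mathcal A|^{-1}\sum_aq(\bot\mid s,a)<1/2$. We claim that every input or gate $g$ satisfies
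$$
V_q(g)\ge\tfrac\phi2\,\gamma^{1+\mathrm{depth}(g)}\,\mathrm{defect}(g). \tag{6}
$$
This follows by induction on the depth from three observations.

- An input that is off moves to $\bot$ with probability at least $1/2$, so its value is at least $\gamma\phi/2$.
- At an OR gate, every transition has $u_q\ge\gamma\phi$ or $u_q\ge\gamma V_q(g')$ for some child $g'$.
- At an AND gate, every transition under an action assigned to the child $g'$ has $u_q\ge\min\{\phi,\gamma V_q(g')\}$. The policy averages these bounds evenly over the children.

Suppose that every output had defect at least $1/(2n^5)$. By (3) and (6), every output would have value at least $\theta$, which exceeds $V_q(o)$. Every transition from $o$ would then satisfy
$$
u_q\ge\min\{\phi,\ (1-\gamma)\theta+\gamma V_q(o)\}>V_q(o).
$$
This is impossible, since $V_q(o)$ is a mean of these numbers.

Some copy therefore has output defect below $1/(2n^5)$. Shifting the labels preserves the fraction of $z$-inputs that are on. Lemma 1(b) leaves two cases.

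1. More than a fraction $1/8$ of the $z$-inputs are on.
2. Some satisfying assignment $\alpha$ has every $y_{i,\alpha_i}$ on. Its prefix is $\mathrm{Enc}(w')$ for some $w'\in\mathrm{SAT}$, so $w'\ne w$. Hence at least $n_0/4$ of the $2n_0$ inputs $y_{i,e}$ with $i\le n_0$ are on and have $e\ne\mathrm{Enc}(w)_i$.

In either case, $\omega$ gives mass at least $1/24$ to pairs at inputs that are on under $q$ and move to $\bot$ under $p^w$. At each such input $s$, Jensen's inequality gives
$$
\frac1{|\mathcal A|}\sum_a\mathrm{KL}_{sa}(p^w,q)=-\frac1{|\mathcal A|}\sum_a\log q(\bot\mid s,a)\ge\log2 .
$$
Since $\omega$ is uniform over the actions of each state, $T^\star_\omega(p^w)\le24/\log2<35$. ∎

### B.2 Proof of Lemma 3

Choose a satisfying assignment $\alpha$ with prefix $\mathrm{Enc}(w)$. Let $Z\subseteq\Lambda\times\mathbb B$ index the $z$-inputs given by Lemma 1(a). For $c\in\mathbb B$, switch on the inputs $y_{i,\alpha_i}$ and the inputs $z_{\lambda,\ell+c}$ with $(\lambda,\ell)\in Z$. The output $g_c$ of copy $c$ is then true.

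Put $\eta=\theta/(2D)$. Obtain $q^c$ from $p^w$ by the following changes, made identically for all actions.

- Each $z$-input that is on moves to $\top$ with probability $1-\eta$, and otherwise to $\bot$.
- Each true OR gate of copy $c$ moves to a fixed true child with probability $1-\eta$, and otherwise to $\bot$.
- The state $o$ moves to $g_c$ with probability $\kappa$, and otherwise stays at $o$.

The inputs $y_{i,\alpha_i}$ already move to $\top$, and all children of a true AND gate are true. So, except with probability at most $D\eta$, a trajectory from $g_c$ follows true nodes to $\top$ and never earns a reward. Thus $V_{q^c}(g_c)\le\theta/2$.

The Bellman equation at $o$ and the bound $\kappa\le1-\gamma$ give
$$
\theta-V_{q^c}(o)=\frac{\gamma\kappa\,(\theta-V_{q^c}(g_c))}{1-\gamma+\gamma\kappa}\ge\frac{\gamma\kappa\theta H}4=2\Delta .
$$
Hence $q^c\in\mathrm{Alt}(p^w)$.

A pair at $o$ has divergence $-\log(1-\kappa)\le2\kappa$. Every other modified pair has divergence $\log(1/\eta)$. A given $z$-input is modified for at most $n=\kappa Q$ values of $c$, and a given gate for at most one. Averaging over $c$ gives the bound $\bar\kappa$. ∎

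## C Computational Lower Bound – Proofs of Theorem 1 and Proposition 1

### C.1 The Reduction

Suppose an efficient $\delta$-PC algorithm satisfies (1), with one of the stated rates, on the kernels $p^w$ with $w\notin\mathrm{SAT}$. Let $\mathcal R_0$ be that rate with $T^\star$ replaced by $35$. Below we choose $\kappa$ so that
$$
\bar\kappa\,(\mathcal R_0+1)\longrightarrow0\qquad\text{as }m\to\infty. \tag{7}
$$

Choose an integer $j\ge4$, polynomial in $|I|$, $H$ and $1/\Delta$, such that $P(|I|,H,1/\Delta)(1+j)^\zeta\le j$. This is possible because $\zeta<1$. Put $\delta=2^{-j}$.

Given $w$, simulate the algorithm on $p^w$ for at most $j/(4\bar\kappa)$ rounds. Let $\mathcal E$ be the event that it stops within this limit and reports $+$. Declare $w$ unsatisfiable exactly when $\mathcal E$ occurs.

**Unsatisfiable inputs.** Lemma 2 and (1) give $\mathbb E_{p^w}[\tau]\le(\mathcal R_0+1)j$. By Markov's inequality and (7),
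$$
\mathbb P_{p^w}[\mathcal E]\ge1-\delta-4\bar\kappa(\mathcal R_0+1)\ge2/3
$$
for all large $m$.

**Satisfiable inputs.** Fix the internal randomness of the algorithm. Since $p^w$ is deterministic, the simulation produces a single transcript. If its counts are $N_x$, then this transcript has probability $\exp(-\sum_xN_x\mathrm{KL}_x(p^w,q^c))$ under $q^c$.

The answer $+$ is wrong under every $q^c$. Averaging over $c$, and using Jensen's inequality and Lemma 3, we obtain
$$
\delta\ge\frac1Q\sum_c\mathbb P_{q^c}[\mathcal E]
\ge\mathbb E_{p^w}\Big[\mathbb 1_{\mathcal E}\exp\Big(-\bar\kappa\sum_xN_x\Big)\Big]
\ge e^{-j/4}\,\mathbb P_{p^w}[\mathcal E].
$$
So $\mathbb P_{p^w}[\mathcal E]\le e^{j/4}2^{-j}<1/3$.

The procedure therefore decides SAT with bounded error. For each choice below, its running time is polynomial in $n/\kappa$.

### C.2 Choice of Parameters

Increasing $a$ or $b$ only weakens a rate, so we may assume that both are nonnegative.

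**Part 1.** For fixed $\gamma$, (3) gives $\theta\ge n^{-C_0}$ for a constant $C_0=C_0(\gamma)$. Thus $\bar\kappa=O(\kappa\log n)$ and $1/\Delta=O(n^{C_0}/\kappa)$. Consequently,
$$
\bar\kappa(\mathcal R_0+1)=O(\kappa^{1-b}n^{C_0}\log n).
$$
Take $\kappa=n^{-C}$ for an integer $C>C_0/(1-b)$. Then (7) holds and the reduction runs in polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Part 2.** Take $\kappa=n^{-C}$ and $\gamma=1-\kappa$, so that $H=1/\kappa$. In class G, $\theta\ge n^{-11}/256$ and $\Delta=\gamma\theta/8$. Hence
$$
\bar\kappa(\mathcal R_0+1)=O(\kappa^{1-a}n^{11b}\log n).
$$
Any integer $C>11b/(1-a)$ gives (7), again with a polynomial-time reduction.

**Part 3.** Let $C_1$ be a constant with $n\le m^{C_1}$ for large $m$. Put $\mu'=\mu/(2C_1)$ and $\kappa=2^{-\lceil n^{\mu'}\rceil}$. For large $m$ we have $\Delta\le\kappa$, so the estimates of part 1 give
$$
\bar\kappa\mathcal R_0=O(n^{C_0-C\mu'}\log n).
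$$
Since also $\bar\kappa\to0$, (7) holds when $C>C_0/\mu'$. The reduction runs in time $2^{O(m^{\mu/2})}$, contrary to the hypothesis. ∎

### C.3 Proof of Proposition 1

**Policies with memory.** Permit all transitions and keep the state rewards of Section 5.2. Add an action with reward $1$ at every state, which leads to $\top$ under $p^w$ and under each $q^c$. The policy is uniform on the original actions until it observes a transition outside $E_0$. From then on it plays the new action.

Interpret $V_q(s)$ as the value before this switch. Then $V_q(\bot)=1$, and a transition outside $E_0$ has continuation value $1$, so $u_q\ge\gamma$. Appendices B, C.1 and C.2 now apply with $\phi=\gamma$. In part 2, this changes $\theta$ by a factor of at most two.

**Unknown policies.** Use the states and rewards of the class G instance. Give each AND gate one action, leading to a uniformly random child. Give every other state one action for each of its successors in $E_0$, leading there deterministically.

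Policies in this known MDP correspond to the kernels of class G that treat all actions alike at every state other than an AND gate. The correspondence preserves values and divergences, and it includes every $p^w$ and $q^c$. Lemmas 2 and 3 therefore hold with $\omega$ replaced by its marginal on states. The reduction is unchanged. ∎

## D Linearization of the Value – Proof of Proposition 2

### D.1 Two Inequalities

**Lemma 4.** *Let $p,q$ be distributions on a finite set with $k=\mathrm{KL}(p\|q)<\infty$. If $|f-p\cdot f|\le M$, then*
$$
|(q-p)\cdot f|\le\sqrt{2k\,\mathrm{Var}_pf}+Mk .
$$

*Proof.* We may assume that $p\cdot f=0$ and $M=1$. For $t\in(0,1)$, the variational formula for KL gives
$$
k\ge p\cdot\log(1-tf)-\log(1-t\,q\cdot f)\ge-\frac{t^2\,\mathrm{Var}_pf}{2(1-t)}+t\,q\cdot f .
$$
Here we used $-\log(1-y)\le y+y^2/(2(1-t))$ for $|y|\le t$. Setting $t=1/(1+z)$ gives $q\cdot f\le k+kz+\mathrm{Var}_pf/(2z)$. Minimize over $z>0$, and repeat the argument for $-f$. ∎

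For kernels $p$ and $q$, write $k_x=\mathrm{KL}_x(p,q)$ and
$$
K=\sum_xd_xk_x,\qquad L=\sum_xd_x\sigma_x\sqrt{2k_x},\qquad l_x=(q_x-p_x)\cdot u_p(x,\cdot).
$$
Pairs with $d_x=0$ play no role. If $K<\infty$, Lemma 4 gives $\sum_xd_x|l_x|\le L+K$.

**Lemma 5.** *If $K<\infty$ and $\varepsilon\in(0,1]$, then*
$$
\Big|V_q(\rho)-V_p(\rho)-\sum_xd_xl_x\Big|\le\varepsilon L+\frac{9K}\varepsilon .
$$

*Proof.* Let $W=V_q-V_p$, $e_x=\gamma(q_x-p_x)\cdot W$ and $g_x=l_x+e_x$. Subtracting the two Bellman equations gives
$$
W(s)=\sum_a\pi(a\mid s)\,(g_{sa}+\gamma p_{sa}\cdot W).
$$
Hence $W(\rho)=\sum_xd_xg_x$, and it suffices to bound $Y=\sum_xd_x|e_x|$.

Let $d(s)=\sum_ad_{sa}$. The identity $d(s)=\rho_s+\gamma\sum_xd_xp_x(s)$ and Jensen's inequality give
$$
\gamma\sum_xd_x\,p_x\cdot W^2\le\sum_sd(s)W(s)^2\le\sum_xd_x(g_x+\gamma p_x\cdot W)^2 .
$$
Both $\gamma p_x\cdot W$ and $g_x+\gamma p_x\cdot W=q_x\cdot u_q(x,\cdot)-p_x\cdot u_p(x,\cdot)$ lie in $[-1,1]$. Therefore
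$$
\gamma\sum_xd_x\mathrm{Var}_{p_x}W
\le\sum_xd_x\big[(g_x+\gamma p_x\cdot W)^2-(\gamma p_x\cdot W)^2\big]
\le2\sum_xd_x|g_x|\le2(L+K+Y).
$$
Apply Lemma 4 to $W$ with $M=2$, and then Cauchy–Schwarz:
$$
Y\le2\sqrt{K(L+K+Y)}+2K\le\frac\varepsilon2(L+K+Y)+\frac{2K}\varepsilon+2K .
$$
Rearranging gives $Y\le\varepsilon L+9K/\varepsilon$. ∎

### D.2 Validity of the Design

Suppose $\sum_x\nu_xk_x\le1$. By Cauchy–Schwarz and (4),
$$
L^2\le2\Sigma\sum_xd_x\sigma_xk_x\le\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\Delta^2,
\qquad K\le\frac{\varepsilon^2\Delta}{10}.
$$
Lemma 5 then gives $|V_q(\rho)-V_p(\rho)|\le(1+\varepsilon)L+10K/\varepsilon\le\Delta$. Hence $q\notin\mathrm{Alt}(p)$.

### D.3 Size of the Design

Let $T_0=2\Sigma^2/\Delta^2$. We first show that
$$
(1-7\varepsilon)T_0\le T^\star(p)+\frac{20H}{\varepsilon^2\Delta}.
$$
This is immediate if $(1-3\varepsilon)^2T_0<20H/(\varepsilon^2\Delta)$. Otherwise $\Sigma>0$, and $z=\Delta/((1-3\varepsilon)\Sigma)$ satisfies $10Hz^2/\varepsilon\le\varepsilon\Delta$.

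Suppose $V_p(\rho)>R$. For the other case, reverse the sign of the perturbation below. Define
$$
f_x=u_p(x,\cdot)-p_x\cdot u_p(x,\cdot),\qquad t_x=\min\{z/\sigma_x,\varepsilon\},\qquad q_x(s')=p_x(s')\big(1-t_xf_x(s')\big),
$$
with $t_x=\varepsilon$ when $\sigma_x=0$. The kernel $q$ has the same support as $p$, so it belongs to $\mathcal P$. The logarithmic inequality used in Lemma 4 gives
$$
k_x\le\frac{z^2}{2(1-\varepsilon)}\le z^2 .
$$
Thus $K\le Hz^2$ and $L\le2z\Sigma$. Also $-l_x=t_x\sigma_x^2\ge z\sigma_x-z^2/\varepsilon$. By Lemma 5,
$$
V_p(\rho)-V_q(\rho)\ge(1-2\varepsilon)z\Sigma-\frac{10Hz^2}\varepsilon\ge\Big(\frac{1-2\varepsilon}{1-3\varepsilon}-\varepsilon\Big)\Delta>\Delta .
$$
So $q\in\mathrm{Alt}(p)$. The bound on $k_x$ holds at every pair, and hence
$$
T^\star(p)\ge\frac{2(1-\varepsilon)}{z^2}=(1-\varepsilon)(1-3\varepsilon)^2T_0\ge(1-7\varepsilon)T_0 .
$$

Finally,
$$
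\sum_x\nu_x=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2T_0+\frac{10H}{\varepsilon^2\Delta},
\qquad
\frac{(1+\varepsilon)^2}{(1-\varepsilon)^2(1-7\varepsilon)}\le1+40\varepsilon\le5
$$
for $\varepsilon\le1/10$. The stated bound follows. ∎

## E Sample Complexity of Algorithm 1 – Proof of Theorem 2

**Efficiency.** The quantities $V_{\hat p_t}$ and $d(\hat p_t)$ solve rational linear systems of polynomial bit length. The remaining operations are arithmetic, square roots and logarithms. Polynomially many bits of precision suffice to compute the integers $M_x$.

**Correctness.** We use a standard mixture bound, as in Jonsson et al. (2020). Under any sampling rule,
$$
\mathbb P_p\Big[\exists t:\ \sum_xN_x(t)\,\mathrm{KL}_x(\hat p_t,p)\ge\beta(t,\delta)\Big]\le\delta. \tag{8}
$$
To see this, mix the likelihood ratio against $p$ over independent uniform priors on the rows. The result is a nonnegative supermartingale that starts at one. For a row with $N$ observations, the mixed likelihood is at least the maximum likelihood divided by $\binom{N+|\mathcal S|-1}{|\mathcal S|-1}\le(N+1)^{|\mathcal S|}$. Ville's inequality gives (8).

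If the algorithm stops with the wrong answer, then $p\in\mathrm{Alt}(\hat p_\tau)$ and $N_x(\tau)\ge\beta(\tau,\delta)\nu_x(\hat p_\tau)$ for all $x$. Proposition 2, applied to $\hat p_\tau$, shows that the event in (8) occurs.

**Stability of the design.** Suppose $\max_x\|p'_x-p_x\|_1\le\xi$. The Bellman and occupancy equations give
$$
\|V_{p'}-V_p\|_\infty\le H\xi,\qquad \|d(p')-d(p)\|_1\le H^2\xi .
$$
Since $u_p,u_{p'}\in[0,1]$, each variance changes by at most $4H\xi+3\xi$. Thus each $\sigma_x$ changes by at most $\sqrt{7H\xi}$. By (4), we can choose $\xi$ with $1/\xi\le\mathrm{poly}(|\mathcal X|,H,1/\Delta,1/\varepsilon)$ such that every such $p'$ satisfies
$$
\Delta(p')>0,\qquad \nu_x(p')\le\nu_x(p)+1/|\mathcal X|\quad\text{for all }x. \tag{9}
$$

**Stopping time.** Generate an infinite sequence of samples for each pair in advance. Let $J$ be the least positive integer such that, for every $x$ and every $i\ge J$, the empirical distribution of the first $i$ samples is within $\xi$ of $p_x$ in $\ell_1$. Hoeffding's inequality gives
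$$
\mathbb P[J>j]\le2|\mathcal X||\mathcal S|\sum_{i\ge j}e^{-2i\xi^2/|\mathcal S|^2},
$$
so $\mathbb E[J]\le\mathrm{poly}(|\mathcal X|,1/\xi)$.

Step 1 ensures that every count is at least $J$ after $t_0=(\lceil1/\varepsilon\rceil+1)|\mathcal X|(J+1)$ rounds. From then on, (9) holds for $\hat p_t$.

Let $\nu=\sum_x\nu_x(p)$, and consider any finite $t\le\tau$. Between rounds $t_0$ and $t$, step 1 draws at most $\varepsilon t+1$ samples. In the same period, step 3 samples $x$ only when its count is below $\beta(t,\delta)(\nu_x(p)+1/|\mathcal X|)+2$. Hence
$$
t\le t_0+\varepsilon t+1+(\nu+1)\beta(t,\delta)+3|\mathcal X| .
$$
Put $B=(\nu+1)|\mathcal X||\mathcal S|$. Since $B\log(1+t)\le B\sqrt t\le\varepsilon t+B^2/(4\varepsilon)$, we obtain
$$
(1-2\varepsilon)\,t\le(\nu+1)\log(1/\delta)+t_0+1+3|\mathcal X|+\frac{B^2}{4\varepsilon}.
$$
Thus $\tau$ is almost surely finite and obeys the same bound.

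By (4) and $\Sigma\le H$, the quantity $B$ is polynomial in $|\mathcal X|$, $H$, $1/\Delta$ and $1/\varepsilon$. Take expectations, bound $\nu$ by Proposition 2, and use $H/\Delta\ge1$ to absorb the additive $1$. This proves the theorem. ∎
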